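# Kernel of CycleGAN as a function of the architecture

Claude

*Autonomous unpublished manuscript*

## Abstract

The exact solutions of the CycleGAN problem form a principal homogeneous space of a very large group, and it has been suggested that the architecture of the generators keeps most of them out of reach. We determine exactly when this happens for smooth invertible generators of unrestricted depth. An architecture is any group of diffeomorphisms of $\mathbb R^n$ that contains the biases and a scalar gain. We call it rigid if, after discarding some autoregressively generated coordinates, either nothing is left or there are two directions $a,b$ with $\partial_a\partial_bG=0$ for every generator $G$. For almost every source distribution, a rigid architecture identifies the translation up to finitely many reflections. The error is bounded by a power of the loss, uniformly in the depth and the weights. For every other architecture and every smooth source, the symmetries of the solution space still contain a copy of the full automorphism group of a probability space. There is no intermediate case. The criterion can be checked on the Jacobians, and for networks with a pointwise activation it reduces to a condition on the wiring graph.

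## 1 Introduction

Unpaired translation is used where matched examples cannot be collected, for instance between medical imaging modalities. One then depends on the training problem having essentially one solution, since a wrong solution can add or remove a finding while producing realistic images (Cohen et al., 2018).

The two domains are probability spaces $\mathrm X=(\mathbb R^n,\mu)$ and $\mathrm Y=(\mathbb R^n,\nu)$. CycleGAN (Zhu et al., 2017) looks for generators $G:\mathrm X\to\mathrm Y$ and $F:\mathrm Y\to\mathrm X$ that minimize

$$\mathcal L(G,F)=D_{\rm JS}(G_*\mu\Vert\nu)+D_{\rm JS}(F_*\nu\Vert\mu)+\alpha_{\rm cyc}\big(\mathbb E_\mu|F(G(x))-x|+\mathbb E_\nu|G(F(y))-y|\big),$$

where $\alpha_{\rm cyc}>0$. About the Jensen–Shannon divergence we use only that

$$\tfrac18\|\mu-\nu\|^2\le D_{\rm JS}(\mu\Vert\nu)\le\|\mu-\nu\|,\tag{1}$$

where $\|\cdot\|$ is the $L^1$ distance between densities.

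Moriakov, Adler and Teuwen (2020) showed that the group $\mathrm{Aut}(\mathrm X)$ of measure-preserving automorphisms acts freely and transitively on the zero set of $\mathcal L$, which they call the kernel. They observed a CycleGAN that permutes MNIST digits, and hypothesized that the architecture has much to do with why such failures are not more common. This leaves the question of which architectures remove the ambiguity.

Several sufficient conditions are known.

- Increasing triangular maps are determined by the two distributions (Bogachev et al., 2005). Xi and Bloem-Reddy (2023) use this to build identifiable models, and describe the general ambiguity as an intersection of two sets of maps.
- Linear maps and isometries can be identified when the data have no symmetry (Gulrajani and Hashimoto, 2022; Syrota et al., 2026).
- Maps with a suitably sparse Jacobian can be identified with one aligned pair (Shrestha et al., 2026), and general maps with sufficiently diverse labels (Shrestha and Fu, 2024).

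Galanti et al. (2018) propose minimal depth as the selection principle. In nonlinear ICA, individual classes such as conformal, volume-preserving and additive maps have been analyzed (Buchholz et al., 2022; Lachapelle et al., 2023). We know of no earlier checkable condition on the architecture that is both necessary and sufficient.

Our aim is to give such a condition. We state it in Theorem 2.1. In Section 2.2 we prove sufficiency, in the form of a perturbation bound. In Section 2.3 we show that an architecture without the relation $\partial_a\partial_bG=0$ can rearrange space freely along some subspace. In contrast to approximation theorems for flows (Teshima et al., 2020; Cheng et al., 2023; Álvarez-López et al., 2026), we have neither arbitrary linear layers nor a particular nonlinearity at our disposal. In Section 2.4 we turn these rearrangements into automorphisms, which proves necessity. Section 3 applies the criterion to concrete networks, and Appendix A collects the background.

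## 2 Theory

### 2.1 The kernel of an architecture

Let $V=\mathbb R^n$, and let $\mathcal P$ be the set of probability measures on $V$ with a strictly positive Schwartz density. This class is closed under taking marginals. It contains every compactly supported distribution blurred by Gaussian noise. We always assume that $\mu\in\mathcal P$, with density $p$, and that $\nu$ has an almost everywhere positive density. We write $J_g=|\det Dg|$ and

$$d_\mu(S,T)=\mathbb E_{x\sim\mu}\min\big(1,|S(x)-T(x)|\big).$$

**Definition 2.1.** An *architecture* is a group $H$ of $C^\infty$ diffeomorphisms of $V$ that contains the maps $x\mapsto sx+x_0$ for all $s>0$ and $x_0\in V$.

Informally, we fix a collection of invertible layers and allow any depth. Closure under inversion says that the same class supplies both $G$ and $F$. A finite network rarely attains zero loss, so the relevant solutions are the limits of minimizing sequences.

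**Definition 2.2.** The *kernel* $\mathrm{Ker}_H(\mathrm X,\mathrm Y)$ is the set of isomorphisms $T:\mathrm X\to\mathrm Y$ for which there are $G_i,F_i\in H$ with $\mathcal L(G_i,F_i)\to0$ and $d_\mu(G_i,T)\to0$.

The kernel is nonempty, for example, when $\nu=G_*\mu$ for some $G\in H$. Let $\overline H$ be the closure of $H$ in the topological group $\mathcal N$ of nonsingular transformations of $V$, described in Appendix A. Put $\mathrm{Aut}_H(\mathrm X)=\overline H\cap\mathrm{Aut}(\mathrm X)$. The description of Moriakov et al. carries over to this setting.

**Proposition 2.1 (Kernel as a principal homogeneous space).** We have $\mathrm{Ker}_H(\mathrm X,\mathrm Y)=\overline H\cap\mathrm{Iso}(\mathrm X,\mathrm Y)$. If this set is nonempty, then $\mathrm{Aut}_H(\mathrm X)$ acts on it freely and transitively.

*Proof.* The inclusion $\subset$ follows from (1) and Lemma A.1(3). For the converse, take $G_i\to T$ in $\mathcal N$, put $F_i=G_i^{-1}$, and use Lemma A.1(2). Two elements $T,T'$ differ by the unique automorphism $T^{-1}T'\in\overline H$. ∎

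A subspace $W\subset V$ is *$H$-invariant* if $Dg(x)W=W$ for all $g\in H$ and $x\in V$. In coordinates $(u,w)\in V/W\times W$ this says that every generator has the form

$$g(u,w)=(g'(u),g_u(w)).$$

The maps $g'$ form an architecture $H/W$ on $V/W$. If $W$ is a line, then $w$ is an autoregressive coordinate: it may read the other coordinates, but they do not read it.

**Definition 2.3.** An architecture $H$ is *additive* if there are nonzero $a,b\in V$, possibly equal, such that $\partial_a\partial_bg\equiv0$ for all $g\in H$. It is *rigid* if there are $H$-invariant subspaces
$$0=V_0\subset\dots\subset V_k,\qquad \dim V_j=j,$$
such that either $k=n$ or $H/V_k$ is additive. Otherwise it is *flexible*.

**Theorem 2.1 (Dichotomy for the kernel).** Let $H$ be an architecture on $\mathbb R^n$.

1. Suppose that $H$ is rigid, with $k$ as above. There are an exponent $\gamma=\gamma(n)>0$ and a finite-dimensional space $\Pi$ of bounded smooth functions with the following property. Take any density $p_0$ from $\mathcal P$. For Lebesgue-almost every $f\in\Pi$, the source $\mathrm X$ with density proportional to $e^fp_0$ satisfies $|\mathrm{Aut}_H(\mathrm X)|\le2^k$. Moreover, whenever the kernel is nonempty,
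$$\min_{T\in\mathrm{Ker}_H(\mathrm X,\mathrm Y)}\Big(d_\nu(F,T^{-1})+d_\nu(G^{-1},T^{-1})\Big)\le C\,\mathcal L(G,F)^\gamma\quad\text{for all }G,F\in H,\tag{2}$$
where $C$ does not depend on $\mathrm Y$, $G$ or $F$.

2. Suppose that $H$ is flexible. Then for every $\mu\in\mathcal P$ the group $\mathrm{Aut}_H(\mathrm X)$ contains a subgroup isomorphic to the group $\mathrm{Aut}([0,1])$ of all Lebesgue-preserving automorphisms of the interval.

Thus $\mathrm{Aut}_H(\mathrm X)$ is finite for one source if and only if it is finite for almost every source, and this happens exactly when $H$ is rigid. "Almost every" is meant in the sense of prevalence (Hunt et al., 1992): an arbitrarily small random tilt of any source works with probability one. In the flexible case, note that $\mathrm{Aut}([0,1])$ is isomorphic to the unconstrained group $\mathrm{Aut}(\mathrm X)$.

### 2.2 Perturbation bounds for rigid architectures

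An additive generator is determined on an $m\times m$ grid by $O(m)$ numbers, whereas preserving the density there imposes about $m^2$ equations. To use this count we first need to know that the Jacobian adds no freedom.

**Lemma 2.1.** If $\partial_a\partial_bg\equiv0$ for all $g\in H$, then $\partial_a\partial_b\log J_g\equiv0$ for all $g\in H$.

*Proof.* Let $g,h\in H$. Applying $\partial_a\partial_b$ to $h(g(\cdot)+y_0)$, with $y_0$ arbitrary, gives
$$D^2h(y)\big(Dg(x)a,Dg(x)b\big)=0\quad\text{for all }x,y.$$
Fix $x_0$, and put $\Gamma=Dg(x_0)^{-1}D^2g(x_0)$ and $R(x)=Dg(x_0)^{-1}Dg(x)$. For $h=g^{-1}$ and $y=g(x_0)$ the identity reads $\Gamma(R(x)a,R(x)b)=0$. Its derivative at $x_0$ in a direction $z$ is
$$\Gamma(\Gamma(z,a),b)+\Gamma(a,\Gamma(z,b))=0.$$
So the matrices $A=\Gamma(a,\cdot)$ and $B=\Gamma(b,\cdot)$ anticommute, and $\operatorname{tr}AB=0$. At $x_0$ we obtain
$$\partial_a\partial_b\log J_g=\operatorname{tr}\big((Dg)^{-1}\partial_a\partial_bDg\big)-\operatorname{tr}AB=0.\qquad∎$$

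Let $m=4n+2$. Let $\Pi_n$ be the space of functions $P(\arctan x_1,\dots,\arctan x_n)$, where $P$ is a polynomial of degree at most $2m^2$. For an $m\times m$ array $z$ put
$$\square_{ij}z=z_{ij}-z_{i1}-z_{1j}+z_{11},$$
and call the array *additive* if all these differences vanish.

Fix $p_0$ and put $S_\eta=\{p_0\ge\eta\}$. For small $\eta$ this set lies in the ball of radius $1/\eta$. An *$\eta$-pair* consists of two additive arrays $(x_{ij})$ and $(y_{ij})$ of points of $S_\eta$ such that each $x_{ij}$ is at distance at least $\eta$ from the other $2m^2-1$ entries. For $f\in\Pi_n$ and $p\propto e^fp_0$, its *defect* is
$$\Delta_f(x,y)=\max_{i,j\ge2}\big|\square_{ij}\big(\log p(x)-\log p(y)\big)\big|.$$
The next lemma uses the Borel–Cantelli scheme of Hunt and Kaloshin (1999).

**Lemma 2.2.** There is $\kappa=\kappa(n)$ such that, for almost every $f\in\Pi_n$ and all sufficiently small $\eta$, every $\eta$-pair has defect at least $\eta^\kappa$.

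*Proof.* We may restrict $f$ to a fixed ball. Exponents $c,c'$ depend only on $n$. Put $N=(m-1)^2=4mn+1$.

Fix an $\eta$-pair. After applying $\arctan$, each $x_{ij}$ is still at distance at least $\eta^3/2$ from the other entries. Multiplying $2m^2-1$ affine functions of $\arctan x$, we obtain $f_{ij}\in\Pi_n$ of norm at most $\eta^{-c}$ that equals $1$ at $x_{ij}$ and vanishes at all other entries.

The $N$ numbers in the definition of $\Delta_f$ depend affinely on $f$. The functions $f_{ij}$ with $i,j\ge2$ give a right inverse of the linear part, so its singular values are at least a constant times $\eta^c$. Hence the set of $f$ with $\Delta_f\le t$ has measure $O((t\eta^{-c})^N)$.

The $\eta$-pairs lie in a ball of radius $O(1/\eta)$ in a linear space of dimension at most $N-1$. They therefore contain an $\eta t$-net of size $O((\eta^2t)^{-(N-1)})$. Since $p_0$ is Lipschitz, $\Delta_f$ is $O(1/\eta)$-Lipschitz on $\eta$-pairs. By a union bound, the set of $f$ for which some $\eta$-pair has $\Delta_f\le t$ has measure $O(t\eta^{-c'})$.

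Take $t=\eta^{c'+1}$ and apply the Borel–Cantelli lemma along $\eta=2^{-j}$. An $\eta$-pair is also an $\eta'$-pair for $\eta'<\eta$, so $\kappa=c'+2$ works. ∎

For $h\in\mathcal N$ write
$$\delta(h)=\|h_*\mu-\mu\|=\int\big|p-(p\circ h)J_h\big|.$$

**Proposition 2.2 (Perturbation bound).** Let $H$ be additive, let $f$ be as in Lemma 2.2, and let $p\propto e^fp_0$. There are $\beta=\beta(n)$ and $C$ such that
$$d_\mu(h,\mathrm{id})\le C\,\delta(h)^{1/\beta}\quad\text{for all }h\in H.$$

*Proof.* It suffices to show that $d_\mu(h,\mathrm{id})\ge\varepsilon$ and $\delta(h)\le\varepsilon^\beta$ are incompatible once $\varepsilon$ is below a threshold independent of $h$. Suppose that both hold, with $\beta\ge4$.

*A set of displaced points.* Put $r=\log p-\log(p\circ h)-\log J_h$. We have three estimates.

- The set where $|h(x)-x|\ge\varepsilon/2$ has probability at least $\varepsilon/2$.
- Since $\mathbb E_\mu|1-e^{-r}|=\delta(h)$, the set where $|r|>\varepsilon^{\beta/2}$ has probability $O(\varepsilon^2)$.
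- Since $\sqrt{p_0}$ is integrable, $\mu(V\setminus S_\tau)=O(\sqrt\tau)$. So $x$ and $h(x)$ both lie in $S_{\varepsilon^3}$ outside a set of probability $O(\varepsilon^{3/2})$.

Hence, with probability at least $\varepsilon/4$,
$$x,h(x)\in S_{\varepsilon^3},\qquad|h(x)-x|\ge\varepsilon/2,\qquad|r(x)|\le\varepsilon^{\beta/2}.\tag{3}$$
The density $p$ is bounded and $S_{\varepsilon^3}$ lies in a ball of radius $\varepsilon^{-3}$. By the pigeonhole principle, (3) holds on a set $E$ of diameter at most $\varepsilon/4$ and volume at least $\varepsilon^c$, where $c=4n+2$. In particular, $E$ and $h(E)$ are at distance at least $\varepsilon/4$.

*A grid in this set.* The areas of the sections
$$E_z=\{(s,t)\in[0,1]^2:z+sa+tb\in E\}$$
integrate over $z$ to the volume of $E$. They vanish outside a set of $z$ of bounded diameter, so some $E_z$ has area at least $\varepsilon^{c+1}$. Two applications of Jensen's inequality, as in Kővári, Sós and Turán (1954), give
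$$\int_{[0,1]^{2m}}\prod_{i,j}\mathbf 1_{E_z}(s_i,t_j)\,ds\,dt\ge\varepsilon^{(c+1)m^2}.$$
The tuples for which two of the points $x_{ij}=z+s_ia+t_jb$ are closer than $\eta$ have measure $O(\eta)$. For $\eta=\varepsilon^{(c+1)m^2+1}$ we therefore find $\eta$-separated points $x_{ij}\in E$.

*The contradiction.* The array $y_{ij}=h(x_{ij})$ is additive, so $(x,y)$ is an $\eta$-pair. By Lemma 2.1 the array $\log J_h(x_{ij})$ is additive as well. Now (3) gives $\Delta_f(x,y)\le4\varepsilon^{\beta/2}$. This contradicts Lemma 2.2 if $\beta$ is large in terms of $n$. ∎

Next we restore the autoregressive coordinates, one at a time. Write $V=V'\times\mathbb R$, and let $\mu'$ be the marginal on $V'$, with density $p'$. Put
$$\Lambda(u,w)=\int_{-\infty}^wp(u,s)\,ds,\qquad\Phi_u(w)=\frac{\Lambda(u,w)}{p'(u)}.$$
The map $(u,w)\mapsto(u,\Phi_u(w))$ carries $\mu$ to the product of $\mu'$ and the uniform law. So every automorphism $T'$ of $\mu'$ has two *monotone lifts* $T(u,w)=(T'u,T_uw)$ in $\mathrm{Aut}(\mathrm X)$. They are defined by requiring $\Phi_{T'u}(T_uw)$ to equal $\Phi_u(w)$ or $1-\Phi_u(w)$.

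**Lemma 2.3.** Let $h(u,w)=(h'u,h_uw)$ be a diffeomorphism over a diffeomorphism $h'$ of $V'$. Let $T$ be the lift of $T'$ with the same direction of monotonicity as $h$. Then
$$d_\mu(h,T)\le C\big(d_{\mu'}(h',T')+\delta(h)\big)^{1/5},$$
where $C$ depends only on $\mu$.

*Proof.* We treat increasing $h_u$; the other case is symmetric. Let $L$ bound $p'$ and the Lipschitz constants of $p$, $p'$ and $\Lambda$. Put $e(u)=\int|p-(p\circ h)J_h|(u,s)\,ds$, so that $\int e=\delta(h)$. Integration up to $w$ gives
$$|\Lambda(u,w)-J_{h'}(u)\Lambda(h'u,h_uw)|\le e(u).$$
Combining this with the case $w=\infty$, we get
$$|\Phi_u(w)-\Phi_{h'u}(h_uw)|\le 2e(u)/p'(u).$$
We also have $|\Phi_{u_1}-\Phi_{u_2}|\le2L|u_1-u_2|/p'(u_2)$. Therefore
$$\Theta:=|\Lambda(T'u,h_uw)-\Lambda(T'u,T_uw)|\le2L|h'u-T'u|+2Le(u)/p'(u).$$
Since $\Theta\le L$, it follows that $\mathbb E_\mu\Theta\le2L\rho$, where $\rho=d_{\mu'}(h',T')+\delta(h)$.

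If $p(T(u,w))\ge\tau$ and $|h_uw-T_uw|\ge\tau/(2L)$, then $\Theta\ge\tau^2/(4L)$. Since $T$ preserves $\mu$, the event $p\circ T<\tau$ has probability $O(\sqrt\tau)$. Markov's inequality gives
$$d_\mu(h,T)=O\big(\rho+\tau+\sqrt\tau+\rho\tau^{-2}\big).$$
Take $\tau=\rho^{2/5}$. ∎

*Proof of Theorem 2.1(1).* Choose linear coordinates adapted to the flag. Let $\Pi$ consist of the functions from $\Pi_{n-k}$ of the coordinates on $V/V_k$, and let $\Pi=0$ if $k=n$. Tilting by $f\in\Pi$ commutes with taking the marginal on $V/V_k$. So Proposition 2.2 applies to $H/V_k$ for almost every $f$; if $k=n$, its conclusion is trivial.

Passing to a marginal does not increase $\delta$. After $k$ applications of Lemma 2.3 we obtain $\gamma_0=\gamma_0(n)>0$ such that
$$\min_{\varphi\in\Sigma}d_\mu(h,\varphi)\le C\delta(h)^{\gamma_0}\tag{4}$$
for all $h\in H$, where $\Sigma$ is the set of the $2^k$ iterated monotone lifts of the identity. By Lemma A.1(2), the bound extends to $h\in\overline H$. Taking $\delta(h)=0$ shows that $\mathrm{Aut}_H(\mathrm X)\subset\Sigma$.

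If some $\varphi\in\Sigma$ attains the minimum in (4) along a sequence with $\delta(h_i)\to0$, then $\varphi\in\overline H$ by Lemma A.1(3). After increasing $C$ we may thus replace $\Sigma$ by $\mathrm{Aut}_H(\mathrm X)$.

Now let $T_0$ lie in the kernel, and assume, as we may, that $\mathcal L=\mathcal L(G,F)\le1$. By (1), $\delta(FT_0)=\|F_*\nu-\mu\|\le\sqrt{8\mathcal L}$. Choose $\varphi$ for $h=FT_0$ by (4) and put $T=T_0\varphi^{-1}$. Then
$$d_\nu(F,T^{-1})=d_\mu(FT_0,\varphi)=O(\mathcal L^{\gamma_0/2}).$$
Finally,
$$d_\nu(F,G^{-1})\le d_\mu(FG,\mathrm{id})+\|G_*\mu-\nu\|\le\mathcal L/\alpha_{\rm cyc}+\sqrt{8\mathcal L}.$$
Together these give (2). ∎

### 2.3 Structure of non-additive architectures

Since $H$ contains the translations, the Jacobians
$$K=\{Dg(x):g\in H,\ x\in V\}$$
form a group. Let $K^\circ$ be the path component of the identity in $K$. It is normal in $K$, it contains all matrices $Dg(x)^{-1}Dg(y)$, and it is a connected Lie group by Yamabe's theorem. Let $\overline H^{\,\circ}$ be the connected component of the identity in $\overline H$.

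For a subspace $W$, let $\mathrm{Vol}(W)$ be the group of all invertible measurable Lebesgue-preserving maps of the form $(u,w)\mapsto(u,T_uw)$. For a line $W$, let $\mathrm{Inc}(W)$ be the group of diffeomorphisms of this form that increase in $w$.

**Proposition 2.3 (Free motion along a subspace).** An architecture $H$ on $V\ne0$ is not additive if and only if the following holds.

> **(F)** $K^\circ$ has exactly one minimal nonzero invariant subspace $W\subset V$, and some $g\in H$ is not affine on some coset of $W$.

In this case $W$ is $H$-invariant. The group $\overline H^{\,\circ}$ contains $\mathrm{Inc}(W)$ if $\dim W=1$, and contains $\mathrm{Vol}(W)$ if $\dim W\ge2$.

One implication is short. Suppose that $W_1\ne W_2$ are minimal, and take nonzero $a\in W_1$ and $b\in W_2$. Then $\partial_ag$ takes values in $Dg(0)W_1$ and $\partial_bg$ takes values in $Dg(0)W_2$. So $\partial_a\partial_bg$ takes values in $Dg(0)(W_1\cap W_2)=0$, and $H$ is additive. If instead all generators are affine on the cosets of $W$, then $H$ is additive with $a=b\in W$.

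For the rest of this subsection we assume (F). By normality $K$ permutes the minimal subspaces, so $W$ is $H$-invariant. Every nonzero $K^\circ$-invariant subspace contains $W$.

For a vector field $v$ write $g^*v=(Dg)^{-1}(v\circ g)$. For $g\in H$ and a constant $w\in W$, the field $g^*w$ has the complete flow $x\mapsto g^{-1}(g(x)+tw)$, which lies in $H$. Let $H_W$ be the group generated by these flows. It is path-connected, so its closure lies in $\overline H^{\,\circ}$. Let $\mathfrak a$ be the closed linear span of the fields $g^*w$ in $C^\infty(V,W)$. It has four properties.

**(a)** *It is a Lie algebra, invariant under $H$ and $K$.* Invariance under $H$ is clear. Differentiating it along the flows above gives closure under brackets. If $g(0)=0$, then $s^{-1}g(sx)\to Dg(0)x$ in $C^\infty$ as $s\to0$, which gives invariance under $K$.

**(b)** *If $v\in\mathfrak a$, every homogeneous Taylor component of $v(x_0+\cdot)$ lies in $\mathfrak a$.* Differentiate $v(x_0+sx)$ repeatedly at $s=0^+$.

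**(c)** *For $v\in\mathfrak a_{\mathbb C}$, the matrices $Dv(x)$ preserve every $K^\circ$-invariant subspace of $W_{\mathbb C}$.* Indeed, the Jacobians of the flows above lie in $K^\circ$.

**(d)** *On a compact set where it is defined, a flow map of $v\in\mathfrak a$ is a $C^1$ limit of elements of $H_W$.* This is the product formula from Appendix A.

We study $\mathfrak a$ through the exponentials that it contains. This adapts the method of characteristic covectors from the theory of infinite Lie algebras (Guillemin, Quillen and Sternberg, 1967).

**Lemma 2.4.** There is a real matrix $M(\ell)$ of polynomials in $\ell\in V^*$, with homogeneous rows, such that $M(\partial)v=0$ for all $v\in\mathfrak a$, and every polynomial solution $v:V\to W$ of this system lies in $\mathfrak a$.

*Proof.* Consider the polynomial row vectors $Q$ with $Q(\partial)\mathfrak a=0$. They form a module over the polynomial ring, which is graded because $\mathfrak a$ is invariant under dilations. Take finitely many homogeneous generators as the rows of $M$.

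It suffices to consider a homogeneous solution $v$, of degree $d$. If $v\notin\mathfrak a$, finite-dimensional duality gives a homogeneous $Q$ of degree $d$ such that $Q(\partial)v\ne0$ and $Q(\partial)$ kills the homogeneous fields of degree $d$ in $\mathfrak a$. For any field, the value of $Q(\partial)$ at a point depends only on the Taylor component of degree $d$ there. By (b), $Q(\partial)\mathfrak a=0$. So $Q$ is a combination of the rows of $M$, a contradiction. ∎

Call $(\ell,w)\in V_{\mathbb C}^*\times W_{\mathbb C}$ a *mode* if $w\ne0$ and $M(\ell)w=0$. By Lemma 2.4 the fields $\ell(x)^dw$ then lie in $\mathfrak a_{\mathbb C}$. Hence, for $w\neq0$, being a mode is equivalent to $e^{\ell(x)}w\in\mathfrak a_{\mathbb C}$. If $(\ell,w)$ is a mode, so are $(s\ell,w)$ for $s\in\mathbb C$ and $(\ell\circ A^{-1},Aw)$ for $A\in K$. Modes combine by the formula
$$[e^{s\ell}w,\,e^{t\ell'}w']=e^{s\ell+t\ell'}\big(t\ell'(w)w'-s\ell(w')w\big).\tag{5}$$

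**Lemma 2.5.** There is a mode $(\ell,w)$ with $\ell|_W\ne0$.

*Proof.* Suppose not. The covectors of modes are the common zeros of the minors of $M$ of order $\dim W$. By the Nullstellensatz, for each $w\in W$ a power of $\ell\mapsto\ell(w)$ lies in the ideal generated by these minors. By Cramer's rule each minor, viewed as a differential operator, kills $\mathfrak a$. So a power of $\partial_w$ kills $\mathfrak a$.

The restrictions of the fields in $\mathfrak a$ to $W$ therefore form a finite-dimensional Lie algebra $\mathfrak g$ of polynomial fields. It contains the constants and the homogeneous components of its elements. It is spanned by complete fields, so all its elements are complete by Palais' theorem.

Suppose first that $\mathfrak g$ is semisimple. For a constant $w\ne0$, the operator $\operatorname{ad}w=\partial_w$ is nilpotent. The Jacobson–Morozov theorem gives $q\in\mathfrak g$ with $\partial_w^2q=-2w$. The quadratic component of $q$ then satisfies $q_2(tw)=-t^2w$. This field is incomplete, a contradiction.

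Otherwise, let $\mathfrak b$ be the last nonzero term of the derived series of the radical of $\mathfrak g$. It is an abelian ideal preserved by all automorphisms. Being an ideal, it is closed under differentiation, so it contains a nonzero constant. Since $K$ acts irreducibly on $W$, it contains all constants. Being abelian, it contains nothing else.

Every $g\in H$ with $g(0)=0$ induces an automorphism of $\mathfrak g$. So it pulls constant fields on $W$ back to constant fields, and $g|_W$ is linear. After composing with translations, we see that all generators are affine on all cosets of $W$. This contradicts (F). ∎

The representation of $K^\circ$ on $W_{\mathbb C}$ is either irreducible or a sum $U\oplus\overline U$ of two irreducible subspaces. In the first case, which we call *real*, put $U=W_{\mathbb C}$. We call the second case *complex*.

Apply (c) to the field $e^\ell w$ of a mode. It shows that $\ell|_U\ne0$ forces $w\in U$, and likewise for $\overline U$. After exchanging $U$ and $\overline U$ if necessary, Lemma 2.5 gives a mode $(\ell_0,w_0)$ with $\ell_0|_U\ne0$ and $w_0\in U$. Put
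$$\Xi=\{\ell:(\ell,w)\text{ is a mode for some }w\in U\}.$$

**Lemma 2.6.** The set $\Xi$ is a complex linear subspace, and no nonzero vector of $V$ is annihilated by all of $\Xi$.

*Proof.* The set $\Xi$ is a closed $K^\circ$-invariant cone. Take modes $(\ell,w)$ and $(\ell',w')$ with $w,w'\in U$ and $\ell|_U\ne0$.

If $\ell(w')\ne0$, the vector in (5) is nonzero for a dense set of $(s,t)$. So the span of $\ell$ and $\ell'$ lies in $\Xi$. In general, irreducibility shows that the analytic function $A\mapsto\ell(Aw')$ does not vanish identically on $K^\circ$. We apply the previous case to $(\ell'\circ A^{-1},Aw')$ and let $A\to I$, which gives the same conclusion.

Thus $\Xi$ is stable under adding multiples of those of its elements that are nonzero on $U$. Any other $\ell\in\Xi$ is the difference of two such elements, $\ell+\ell_0$ and $\ell_0$. Hence $\Xi$ is linear. Its annihilator in $V$ is $K^\circ$-invariant and does not contain $W$, so it is zero. ∎

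It follows that $H$ is not additive. Otherwise, differentiating the flows in $H_W$ would give $\partial_a\partial_b\mathfrak a=0$, and so $\ell(a)\ell(b)=0$ on $\Xi$. Since $\Xi$ is linear, it would annihilate $a$ or $b$. This proves the equivalence in Proposition 2.3.

In the complex case the fields are holomorphic along $W$ and cannot be cut off. This obstruction disappears in the closure.

**Lemma 2.7.** In the complex case there is an architecture $H_1\supset H$ with $\overline{H_1}=\overline H$ that satisfies (F) with the same $W$ and belongs to the real case.

*Proof.* If $\dim U=1$, then $W$ is a complex line on which $K^\circ$ acts by complex scalars. The map $z\mapsto Dg(x_0)^{-1}(g(x_0+z)-g(x_0))$ on $W$ is entire and injective, hence affine. This contradicts (F). So $\dim U\ge2$.

Let $(\ell,w)=(\ell_0,w_0)$ and $(\ell',w')=(\ell\circ A^{-1},Aw)$. Choose $A\in K^\circ$ such that:

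- $\ell(w')\ne0$ and $\ell'(w)\ne0$;
- $w$ and $w'$ are linearly independent;
- $\ell|_U$ and $\ell'|_U$ are linearly independent.

This is possible because, by irreducibility, each condition fails only on a proper analytic subset of $K^\circ$. Next choose complex $(s,t)\ne(0,0)$ with
$$t^2\ell'(w)\ell'(w')=s^2\ell(w)\ell(w').$$
Then (5) gives a mode $(\lambda,z)$ with $z\in U$, $\lambda|_U\ne0$ and $\lambda(z)=0$. Since $z\notin\overline U$, the covector $\lambda$ vanishes on $\overline U$. In particular $\lambda(\bar z)=0$, and $\lambda$ maps $W$ onto $\mathbb C$.

For each complex polynomial $P$, the field $\operatorname{Re}(P(\lambda(x))z)$ lies in $\mathfrak a$, and $\lambda$ is constant along its trajectories. Its time-one map is the shear
$$x\mapsto x+\operatorname{Re}\big(P(\lambda(x))z\big).$$
This map has Jacobian determinant one and lies in $\overline H$ by (d).

Put $\xi=\operatorname{Re}\lambda$ and $e=\operatorname{Re}z\ne0$. By Runge's theorem and Lemma A.1(1), $\overline H$ contains the real shears $x\mapsto x+\psi(\xi(x))e$ for all smooth $\psi:\mathbb R\to\mathbb R$. Let $H_1$ be generated by $H$ and these shears. It has the same closure as $H$ and leaves $W$ invariant, so it satisfies (F).

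The group $K_1^\circ$ contains $I+e\otimes\xi$. Suppose that it preserved a splitting $W_{\mathbb C}=U_1\oplus\overline{U_1}$. The real covector $\xi$ is nonzero on $W$, hence on both summands. This forces $e\in U_1\cap\overline{U_1}=0$, a contradiction. ∎

*End of the proof of Proposition 2.3.* By Lemma 2.7 we may assume the real case. Then $\Xi$ is invariant under conjugation, and Lemma 2.6 gives $\Xi=V_{\mathbb C}^*$. So $M$ has a nontrivial kernel over the field of real rational functions. Clearing denominators, we find a nonzero polynomial map $P:V^*\to W$ with $MP=0$. By Lemma 2.4 and the density of polynomials in $C^\infty$,
$$P(\partial)\phi\in\mathfrak a\quad\text{for every }\phi\in C^\infty(V).\tag{6}$$

*The case $\dim W=1$.* Here $M=0$, so $\mathfrak a$ contains all smooth fields along $W$. For $T\in\mathrm{Inc}(W)$, the isotopy $(1-t)\,\mathrm{id}+tT$ is generated by a time-dependent field along $W$. Freezing time on short intervals and using (d), we get $T\in\overline{H_W}$.

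*The case $\dim W\ge2$.* Call $w\in W$ *localizable* if, for any disjoint compact sets $Q$ and $Q'$, some field in $\mathfrak a$ equals $w$ near $Q$ and vanishes near $Q'$. Such vectors form a $K$-invariant subspace. If $\ell^\alpha$ is a monomial of lowest degree in $P$, then $P(\partial)x^\alpha$ is a nonzero constant. Multiplying $x^\alpha$ by a cutoff in (6) shows that this constant is localizable. By irreducibility, every $w\in W$ is localizable.

Consider finitely many closed cubes that move along $W$ with piecewise constant velocities and remain disjoint. On a short time interval they sweep out disjoint sets, so a single field in $\mathfrak a$ realizes all the velocities. By (d), the resulting piecewise translation is a $C^1$ limit, on the cubes, of elements of $H_W$.

Now let $S$ permute finitely many cubes of a grid in $V/W\times W$ by translations along $W$. Take all grid cubes in a large box and shrink each slightly. We realize $S$ on them in three moves.

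1. Multiply the $W$-coordinates of the centres by a factor growing from $1$ to $3$. The cubes remain disjoint.
2. Slide the cubes, one at a time, along the hyperplanes of $W$ that lie midway between the new lattice sites. Since $\dim W\ge2$, the union of these hyperplanes is connected. So any cube can reach any vacant site in its fibre, and we can carry out the permutation.
3. Undo the expansion.

Letting the box grow and the shrinkage vanish, we get $S\in\overline{H_W}$ by Lemma A.1(1). These permutations are dense in $\mathrm{Vol}(W)$ by Lemma A.2. ∎

### 2.4 Existence of automorphisms

*Proof of Theorem 2.1(2).* We show by induction on $n$ that $\overline H^{\,\circ}\cap\mathrm{Aut}(\mathrm X)$ contains a copy of $\mathrm{Aut}([0,1])$. A flexible architecture is not additive, so Proposition 2.3 provides a subspace $W$.

*The case $\dim W\ge2$.* We move mass along level sets of the density, as Buchholz et al. (2022) do for volume-preserving maps. Write $x=(z,w_1,w_2)$, where $w_1,w_2$ are two coordinates along $W$. Since $p$ is positive and decays, there is a point where $\partial_{w_1}p\ne0$.

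Near this point $(z,p,w_2)$ are coordinates, in which Lebesgue measure has a smooth positive density. Let $y$ be a primitive of that density in the variable $w_2$. Then $(z,p,y)$ are local coordinates in which Lebesgue measure is $dz\,dp\,dy$.

Take a coordinate box. Let any automorphism of its $y$-interval act on the box, and extend it by the identity. The resulting map lies in $\mathrm{Vol}(W)\subset\overline H^{\,\circ}$ and preserves the function $p$, so it preserves $\mu$. This gives the required subgroup.

*The case $\dim W=1$.* The architecture $H'=H/W$ is flexible, since a flag witnessing its rigidity would pull back to one for $H$. By induction, $\overline{H'}^{\,\circ}$ contains a copy $\mathcal G$ of $\mathrm{Aut}([0,1])$ that preserves the marginal $\mu'$.

Let $H_+\subset H$ be the subgroup, of index at most two, of the maps that increase along $W$. Each $g\in H_+$ differs from $g'\times\mathrm{id}$ by an element of $\mathrm{Inc}(W)$, so $g'\times\mathrm{id}\in\overline H$. The closure of the image of $H_+$ has index at most two in $\overline{H'}$. It is therefore open as well as closed, and contains $\overline{H'}^{\,\circ}$. Since $T'\mapsto T'\times\mathrm{id}$ is continuous, we conclude that $\mathcal G\times\mathrm{id}\subset\overline H^{\,\circ}$.

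Let $\Psi$ be the standard normal distribution function, and put $R(u,w)=(u,\Psi^{-1}(\Phi_u(w)))$. Then $R\in\mathrm{Inc}(W)$ and $R_*\mu=\mu'\otimes N(0,1)$. The group $R^{-1}(\mathcal G\times\mathrm{id})R$ lies in $\overline H^{\,\circ}$ and preserves $\mu$. ∎

## 3 Examples

Proposition 2.3 gives a test for rigidity that ends after at most $n$ steps.

1. If $V=0$ or (F) fails, then $H$ is rigid.
2. If (F) holds with $\dim W\ge2$, there is no invariant line, and $H$ is flexible.
3. If (F) holds with $\dim W=1$, then $W$ is the only invariant line, and $H$ has the same type as $H/W$.

For networks with a pointwise activation, the test depends only on the wiring. A *sink* of a directed graph is a strongly connected component that no edge leaves.

**Corollary 3.1 (Wiring criterion).** Let $H$ be generated by the biases and gains, a non-affine diffeomorphism $\sigma$ of $\mathbb R$ applied to all coordinates, and a family of layers, each joined to the identity by a $C^1$-continuous path in $H$. Draw an edge $i\to j$ if $\partial g_j/\partial x_i\not\equiv0$ for some layer $g$. As long as the graph has exactly one sink and this sink is a single vertex, delete it. Then $H$ is rigid if and only if the remaining graph is empty or has at least two sinks.

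*Proof.* The ratios $\sigma'(t)/\sigma'(0)$ fill a nondegenerate interval, so $K^\circ$ contains all positive diagonal matrices. It also contains the Jacobians of the layers. Its invariant subspaces are thus the coordinate subspaces that no edge leaves, and the minimal ones correspond to the sinks. The activation is non-affine along each of them. Passing to the quotient by a one-vertex sink deletes that vertex. ∎

We now list some consequences.

**Local and convolutional layers.** If the graph is strongly connected and $n\ge2$, the architecture is flexible. This covers invertible residual convolutions with a pointwise activation and position-dependent biases, whenever the stencil connects all pixels and channels.

**Coupling layers and conservation laws.** For $n\ge2$, a non-affine architecture is flexible whenever $K^\circ$ acts irreducibly. This applies to alternating coupling layers (Dinh et al., 2017) whose coupling functions include the linear maps. It also applies to the architectures generated by all volume-preserving or all symplectic diffeomorphisms, and to the holomorphic automorphisms of $\mathbb C^r$ for $r\ge2$.

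**Preserved features.** Moriakov et al. (2020) ask how much an encoder $E$ must capture in order to remove the ambiguity. Let $E$ be linear of rank $r$, and let $H$ consist of all diffeomorphisms that preserve $E$ up to a gain and a bias. If $\ker E\ne0$, then (F) holds with $W=\ker E$, and $H/W$ is affine. So $H$ is rigid exactly when $r\ge n-1$.

**Two streams.** Let $G(x_1,x_2)=(G_1(x_1),G_2(x_2))$, where $G_1$ and $G_2$ are arbitrary diffeomorphisms of two nonempty groups of coordinates. This architecture is additive, so for almost every source the kernel has at most one element. No labels or aligned pairs are needed, although each stream alone is flexible if its dimension is at least two. Product measures show that "almost every" cannot be replaced by "every".

**One affine output.** The maps $G(u,w)=(g(u),A(u)w+B(u))$, with $g$ an arbitrary diffeomorphism, also form an additive architecture. A single coordinate treated in this way pins down an otherwise unconstrained network on the other $n-1$ coordinates, for almost every source.

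## 4 Discussion and future work

For smooth invertible generators, Theorem 2.1 says exactly when the architecture removes the symmetries of the CycleGAN loss. There are only two mechanisms. One is monotonicity in an autoregressive coordinate, and the other is a pair of directions that never interact. If these account for the architecture in the sense of Definition 2.3, a small loss forces a small translation error on almost all data, up to finitely many reflections. If they do not, no source in $\mathcal P$ makes the problem identifiable. Success with a flexible architecture must then come from something else, such as limited depth, additional loss terms or the optimizer.

The theorem has limits. It concerns the population loss without the identity term. It does not cover ReLU layers, non-invertible generators, or networks whose biases are all shared between pixels. The exponent $\gamma$ from our proof is very small in high dimension, so (2) is not a numerical certificate for real images. Natural next steps are to find the best exponent, to treat piecewise linear generators, and to determine the depth at which a flexible architecture begins to realize the automorphisms of Section 2.4.

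## References

R. Abraham, J. Marsden, T. Ratiu. *Manifolds, Tensor Analysis, and Applications.* Springer, 1988.

A. Álvarez-López, J. Cheng, L. Zhang, Q. Li. Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207, 2026.

V. Bogachev, A. Kolesnikov, K. Medvedev. Triangular transformations of measures. *Sb. Math.* 196, 2005.

Y. Brenier, W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var.* 16, 2003.

S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. *NeurIPS*, 2022.

J. Cheng, Q. Li, T. Lin, Z. Shen. Interpolation, approximation and controllability of deep neural networks. arXiv:2309.06015, 2023.

J. P. Cohen, M. Luck, S. Honari. Distribution matching losses can hallucinate features in medical image translation. *MICCAI*, 2018.

L. Dinh, J. Sohl-Dickstein, S. Bengio. Density estimation using Real NVP. *ICLR*, 2017.

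T. Galanti, L. Wolf, S. Benaim. The role of minimal complexity functions in unsupervised learning of semantic mappings. *ICLR*, 2018.

V. Guillemin, D. Quillen, S. Sternberg. The classification of the irreducible complex algebras of infinite type. *J. Analyse Math.* 18, 1967.

I. Gulrajani, T. Hashimoto. Identifiability conditions for domain adaptation. *ICML*, 2022.

P. Halmos. *Lectures on Ergodic Theory.* Mathematical Society of Japan, 1956.

B. Hunt, V. Kaloshin. Regularity of embeddings of infinite-dimensional fractal sets into finite-dimensional spaces. *Nonlinearity* 12, 1999.

B. Hunt, T. Sauer, J. Yorke. Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bull. AMS* 27, 1992.

A. Knapp. *Lie Groups Beyond an Introduction.* Birkhäuser, 2002.

T. Kővári, V. Sós, P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.* 3, 1954.

S. Lachapelle, D. Mahajan, I. Mitliagkas, S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

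N. Moriakov, J. Adler, J. Teuwen. Kernel of CycleGAN as a principle homogeneous space. *ICLR*, 2020. arXiv:2001.09061.

R. Palais. A global formulation of the Lie theory of transformation groups. *Mem. AMS* 22, 1957.

S. Shrestha, X. Fu. Towards identifiable unsupervised domain translation: a diversified distribution matching approach. *ICLR*, 2024.

S. Shrestha, S. Timilsina, H.-S. Nguyen, X. Fu. Domain transfer becomes identifiable via a single alignment. *ICML*, 2026. arXiv:2605.17918.

S. Syrota, A. Lopez i Serrano, J. Franck, S. Hauberg. Identifiable alignment of unpaired representations. arXiv:2611.11460, 2026.

T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.

Q. Xi, B. Bloem-Reddy. Indeterminacy in generative models: characterization and strong identifiability. *AISTATS*, 2023.

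H. Yamabe. On an arcwise connected subgroup of a Lie group. *Osaka Math. J.* 2, 1950.

J.-Y. Zhu, T. Park, P. Isola, A. Efros. Unpaired image-to-image translation using cycle-consistent adversarial networks. *ICCV*, 2017.

## A Background

A *nonsingular transformation* of $V$ is an invertible measurable map $T$ such that $T$ and $T^{-1}$ preserve Lebesgue null sets. Maps that agree almost everywhere are identified. The Jacobian $J_T$ is defined by $\operatorname{vol}T(A)=\int_AJ_T$. An *isomorphism* $\mathrm X\to\mathrm Y$ is such a map with $T_*\mu=\nu$.

The operator $\mathcal U_T\phi=J_T^{1/2}\,(\phi\circ T)$ is unitary on $L^2(V)$. Strong convergence of these operators makes the nonsingular transformations a metrizable topological group $\mathcal N$.

**Lemma A.1.** Let $T_i,T\in\mathcal N$.

1. If $T_i\to T$ and $J_{T_i}\to J_T$ locally in measure, then $T_i\to T$ in $\mathcal N$.
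2. If $T_i\to T$ in $\mathcal N$, then $d_\mu(T_i,T)\to0$ and $\|(T_i)_*\mu-T_*\mu\|\to0$.
3. Conversely, the two conclusions of part 2 together imply that $T_i\to T$ in $\mathcal N$.

*Proof.* (1) For continuous compactly supported $\phi$, the functions $\mathcal U_{T_i}\phi$ converge to $\mathcal U_T\phi$ locally in measure and have the same norm. So they converge in $L^2$.

(2) The density of $(T_i)_*\mu$ is $(\mathcal U_{T_i}^{-1}\sqrt p)^2$, which converges in $L^1$. For bounded $\phi$, the functions $\phi\circ T_i=\mathcal U_{T_i}(\phi\sqrt p)/\mathcal U_{T_i}\sqrt p$ converge in $\mu$-measure to $\phi\circ T$. Take $\phi=\arctan x_j$.

(3) Let $q$ be the density of $T_*\mu$. We have
$$\|\mathcal U_{T_i}\sqrt q-\sqrt p\|_{L^2}^2\le\int|(q\circ T_i)J_{T_i}-p|=\|(T_i)_*\mu-T_*\mu\|\to0.$$
Hence $\mathcal U_{T_i}(\phi\sqrt q)\to\mathcal U_T(\phi\sqrt q)$ for bounded continuous $\phi$. The functions $\phi\sqrt q$ are dense in $L^2$. ∎

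The next lemma is a fibrewise form of the classical approximation by permutations (Halmos, 1956; see also Brenier and Gangbo, 2003).

**Lemma A.2.** The maps that permute finitely many cubes of a dyadic grid by translations along $W$ are dense in $\mathrm{Vol}(W)$.

*Proof.* Let $T\in\mathrm{Vol}(W)$. Fix finitely many cubes $B_l\subset V/W$ and $C_i\subset W$ of one dyadic mesh, and put
$$m_{lij}=\operatorname{vol}\big((B_l\times C_i)\cap T^{-1}(B_l\times C_j)\big).$$
For each $l$, the row and column sums of this matrix are at most the volume of one cube.

Subdivide the cubes $C_i$ finely. Over $B_l$, send subcubes of $C_i$ to distinct subcubes of $C_j$ so as to move volume $m_{lij}$, rounded down. Send the remaining subcubes outside $\bigcup_jC_j$, and complete this assignment to a finite permutation $S$.

On the indicators of the cubes $B_l\times C_i$, the matrix coefficients of $\mathcal U_S$ approximate those of $\mathcal U_T$. Refining the mesh and exhausting $V$, we obtain weak operator convergence. Weak convergence of unitary operators to a unitary operator is strong. ∎

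Finally, we state the classical results used in Section 2.3.

**Yamabe's theorem** (Yamabe, 1950). A path-connected subgroup of a Lie group is a connected Lie subgroup.

**Palais' theorem** (Palais, 1957, Chapter IV). If a finite-dimensional Lie algebra of smooth vector fields on a manifold is generated by complete fields, then all its elements are complete.

**Jacobson–Morozov theorem** (Knapp, 2002, Chapter X). Let $w\ne0$ be an element of a real semisimple Lie algebra with $\operatorname{ad}w$ nilpotent. Then $w$ belongs to an $\mathfrak{sl}_2$-triple. In particular, $[w,[w,q]]=-2w$ for some $q$.

**Product formula** (Abraham et al., 1988, Section 4.1). Let $v_1,\dots,v_r$ be smooth fields with complete flows $\phi^1,\dots,\phi^r$. Suppose that the flow of $v_1+\dots+v_r$ exists on a compact set up to time $t$. Then $(\phi^1_{t/N}\circ\dots\circ\phi^r_{t/N})^N$ converges to its time-$t$ map uniformly on that set. Applying this to the lifted fields on the tangent bundle gives convergence in $C^1$. In the same sense, flows depend continuously on the field, and the flow of a time-dependent field is a limit of compositions of flows with frozen time.

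**Runge's theorem.** A function holomorphic near a compact set $Q\subset\mathbb C$ with connected complement is a uniform limit of polynomials on $Q$. Apply this to locally constant functions on finite unions of disjoint closed squares. It follows that every continuous function on $\mathbb C$ is a limit of complex polynomials locally in measure.
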